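# Optimal Cooperative Learning in Stochastic MDPs with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much faster $m$ cooperating agents can learn a stochastic Markov decision process (MDP) than a single agent. The agents sample independent trajectories and share them after each episode. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the minimax individual regret is

$$\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3SAK/m}+H^2\Big\}\Big),$$

and finding an $\varepsilon$-optimal policy takes $\widetilde\Theta\big(H^3SA/(m\varepsilon^2)+H\big)$ episodes. The upper bounds hold for all values of the parameters and hide no lower-order terms. Thus tabular reinforcement learning (RL) can be compressed into $\widetilde O(H)$ parallel episodes at a polylogarithmic cost in samples. To our knowledge, every earlier bound either stops improving with $m$ at a level that grows with $SA$, or needs a number of samples at least quadratic in $S$. Our algorithm runs in polynomial time.

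## 1 Introduction

The basic promise of cooperative RL is that $m$ agents can divide the cost of exploration by $m$. Lancewicki, Rosenberg and Mansour (2022) studied this promise under two kinds of randomness. Under *fresh* randomness, where trajectories are sampled independently, they proved individual regret $\widetilde O(\sqrt{H^3SAK/m}+H^3S^2A)$ in stochastic MDPs and showed that the first term is optimal.

The second term does not shrink with $m$. Their bound therefore gives a linear speed-up only for $m\lesssim K/(H^3S^3A)$, and it is vacuous for $K\le H^2S^2A$ however large the team is. Yet a large team is most useful when the environment is large and time is short. We ask how far the speed-up really extends.

**Table 1.** Individual regret in stochastic MDPs with fresh randomness, up to logarithmic factors only. Every entry is capped by the trivial bound $HK$.

| Algorithm | Regret | Condition |
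|---|---|---|
| `coop-ULCVI` (Lancewicki et al., 2022) | $\sqrt{H^3SAK/m}+H^3S^2A$ | none |
| Multi-batch learning (Zhang et al., 2022; Yang et al., 2023) | $\sqrt{H^3SAK/m}+H^2$ | $mK$ exceeds a high-degree polynomial in $S,A,H$ |
| `MVP` (Zhang et al., 2024) | $\sqrt{H^3SAK}$ | $m=1$ |
| `coop-RVI` (Theorem 4.1) | $\sqrt{H^3SAK/m}+H^2$ | none |
| Lower bound (Theorem 3.1) | $\sqrt{H^3SAK/m}+H^2$ | all $m$ and $K$ |

We make three contributions. First, we find the minimax regret for every team size and every number of episodes. Up to logarithmic factors, the linear speed-up lasts until $m\approx SAK/H$, and further agents do not help.

Second, we attain the optimal number of samples and the optimal number of episodes together, at every accuracy. For example, $SA$ agents find a $0.01H$-optimal policy in $\widetilde O(H)$ episodes, although they collect far too little data to estimate the transition function.

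Third, a single learner can attain the minimax regret with $\widetilde O(H)$ batches and no burn-in.

### 1.1 Related Work

**Concurrent and federated RL.** Parallel exploration was analyzed by Guo and Brunskill (2015), Bai et al. (2019), Zhang et al. (2020) and Zheng et al. (2024), among others. Their per-agent guarantees contain a term that is at least linear in $SA$ and does not decrease with $m$.

**RL with few batches.** Zhang et al. (2022) obtain the optimal leading regret term over $T$ trajectories with $O(H+\log\log T)$ batches, and Yang et al. (2023) transfer this to delayed feedback. This batch count is smaller than ours by logarithmic factors, but the lower-order regret terms are large polynomials. The layer-by-layer exploration of Li et al. (2024b) is sample-optimal for small $\varepsilon$, with a burn-in quadratic in $S$. For the harder reward-free problem, Barnea, Levy and Mansour (2026) use $H$ episodes and $\widetilde O(S^6H^6A/\varepsilon^2)$ agents. It is known that about $H$ episodes are necessary (Huang et al., 2022; Zhang et al., 2022; Barnea et al., 2026).

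**Single-agent RL.** Azar et al. (2017) obtained the optimal leading term, and Zamir et al. (2026) removed its logarithmic factors for large $K$. Zhang et al. (2024) removed the burn-in, using a union bound over *profiles* of visit counts. We use their profile argument, and our case $m=1$ recovers their rate.

**Borrowed techniques.** Penalizing actions already assigned to other workers resembles the virtual loss of parallel tree search (Chaslot et al., 2008) and the hallucinated observations of Desautels et al. (2014). Our dropping rule resembles exponential congestion pricing (Awerbuch et al., 1993). That a holdout set stays valid while it leaks few bits is due to Dwork et al. (2015) and Blum and Hardt (2015). Li et al. (2024a) use one part of the data to fix the sample sizes for another, followed by pessimistic planning, as we do in our final step.

## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and initial state $s_{\rm init}$. We call $x=(h,s,a)$ a *triple*, and there are $X=SAH$ of them. Taking action $a$ in state $s$ at step $h$ produces a cost $C\in[0,1]$ and a next state $S'$, drawn from an unknown distribution that depends only on $x$.

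We replace the cost by the reward $R=(1-C)/(2H)$ and call $(R,S')$ an *outcome*. The value $V^\pi(h,s)$ is the expected reward of policy $\pi$ from $(h,s)$ onward. Let $\pi^\star$ be a deterministic policy that is optimal from every $(h,s)$, with value $V^\star$. Setting $M_h=1-\frac{h-1}{2H}$, we have

$$V^\star(h,s)+\tfrac12\le M_h\le 1 .$$

**Multi-agent interaction.** In episode $k$, each agent $i\in[m]$ follows a policy $\pi^{k,i}$, which may depend on its own trajectory so far. Given the policies, the $m$ trajectories are independent. They are revealed to the whole team when the episode ends.

**Regret.** In the original cost units, the individual regret is

$$R_K=2H\max_{i\in[m]}\sum_{k=1}^K\big(V^\star-V^{\pi^{k,i}}\big)(s_{\rm init}).$$

A policy $\pi$ is $\varepsilon$-optimal if $2H(V^\star-V^\pi)(s_{\rm init})\le\varepsilon$.

**Additional notations.** All value functions vanish at step $H+1$. For such a function $f$ and $x=(h,s,a)$, we write $f(x)=f(h,s)$ and $f(s_{\rm init})=f(1,s_{\rm init})$. For an outcome $(R,S')$ of $x$, let

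$$P_xf=\mathbb E\,f(h+1,S'),\qquad \mu_x(f)=\mathbb E[R+f(h+1,S')],\qquad v_x(f)=\operatorname{Var}[R+f(h+1,S')].$$

The notation $\widetilde O$ hides only constants and logarithmic factors.

## 3 The Challenges of Large Teams

Two things limit a team. It must collect as many samples as a single learner would, and it can advance only a few steps per episode into unexplored parts of the MDP. The next theorem combines these known obstructions. As in Domingues et al. (2021), it assumes $A\ge2$, $S=3+\frac{A^d-1}{A-1}\ge6$ and $H\ge3d$ for some integer $d$. Our upper bounds need no such assumption.

**Theorem 3.1.** *For all $m,K$ and every algorithm, there is an MDP on which*

$$\mathbb E R_K=\Omega\Big(\min\Big\{HK,\ \sqrt{\tfrac{H^3SAK}{m}}+\tfrac{H^2}{\log(8m)}\Big\}\Big).$$

*For $\varepsilon\le H/24$, finding an $\varepsilon$-optimal policy with probability $15/16$ requires $\Omega\big(\frac{H^3SA}{m\varepsilon^2}+\frac{H}{\log(8m)}\big)$ episodes.*

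The proof is in Appendix A. Matching it raises three difficulties.

First, the agents must spread out. If they all follow one optimistic policy, the whole team may spend an episode on one uncertain triple, and this can happen for each triple in turn.

Second, spreading them out requires predicting where they will go. With $\widetilde O(SAH)$ trajectories, most triples have far fewer than $S$ samples, so the predictions can be badly wrong.

Third, acting on the predictions invalidates the usual proof of optimism, which applies concentration to the fixed function $V^\star$. Once we penalize triples that are predicted to be crowded, the values at step $h+1$ depend on the samples at step $h$.

## 4 Optimal Regret for Every Team Size

Our algorithm is cooperative rehearsed value iteration (`coop-RVI`). Before each episode it prepares $m$ policies, one per *slot*. It rehearses each policy in the empirical model and blocks crowded triples for the remaining slots of that episode. There are $N=mK$ slots in total. Fix an integer $\ell\ge\log_2(32XN/\delta)$ and set

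$$\tau=32\ell^2,\qquad \eta=\sqrt{X\ell^5/N},\qquad \lambda=\min\{\eta,1/100\}.$$

**Fallbacks.** A *fallback* is a Markov policy $\underline\pi$ together with a function $\underline V$ such that $0\le\underline V\le V^{\underline\pi}$. The algorithm receives one as input and returns a new one. The *trivial* fallback has $\underline V=0$. A *plan* assigns to each $(h,s)$ either an action or the instruction to *quit*. To execute a plan, an agent follows it until it quits, and follows $\underline\pi$ afterwards.

**Data.** Each trajectory is independently labelled *training* with probability $1/4$ and *holdout* otherwise. Outcomes are ordered by slot. Let $n(x)$ be the largest number of the form $4\ell\cdot2^j$, $j\ge0$, that does not exceed the number of training visits to $x$, or $0$ if there is none.

The quantities $\hat P_x,\hat\mu_x,\hat v_x$ are defined like $P_x,\mu_x,v_x$, using the empirical distribution of the first $n(x)$ training outcomes of $x$. The quantities $\check\mu_x,\check v_x$ use the first $n(x)$ holdout outcomes. If there are too few holdout outcomes, the algorithm *fails* and plays a fixed policy from then on.

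---

**Algorithm 1** `coop-RVI`

**Initialize** $n(x)=0$, $Z(x)=0$ and $\beta(x)=1$ for all $x$. Throughout, $z(x)$ is the largest power of two that is at most $1+Z(x)$.

**For** $k=1,\dots,K$, set $B=\emptyset$, perform steps 1–3 for each slot $t=(k-1)m+1,\dots,km$, and then perform step 4.

1. **Plan.** For $h=H,\dots,1$ and each $x=(h,s,a)$, set $\overline Q(x)=M_h$ if $n(x)=0$. Otherwise set
$$\overline Q(x)=\min\Big\{M_h,\ \hat\mu_x(\overline V)+13\lambda\hat v_x(\overline V)+\frac{\beta(x)}{\lambda n(x)}\Big\},\tag{1}$$
first doubling $\beta(x)$ as many times as needed to ensure
$$\overline Q(x)\ge\min\Big\{M_h,\ \check\mu_x(\overline V)+\lambda\check v_x(\overline V)+\frac{2\tau}{\lambda n(x)}\Big\}.\tag{2}$$
Let $\overline V(h,s)$ be the maximum of $\underline V(h,s)$ and the values $\overline Q(h,s,a)$ with $(h,s,a)\notin B$. The plan picks a maximizer, with a fixed rule for ties. Picking $\underline V(h,s)$ means quitting. Let $\pi_t$ be the policy that executes this plan.

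2. **Rehearse.** Let $\kappa(x)=\min\{1,z(x)/(36n(x))\}$, which is $1$ if $n(x)=0$. Consider a particle that starts at $s_{\rm init}$, follows the plan, and stops if the plan quits. At a triple $x$ it is *dropped* with probability $\kappa(x)$, and otherwise it moves according to $\hat P_x$. Compute the probability $\zeta_t(x)$ that it is dropped at $x$.

3. **Block.** For every $x$, add $\zeta_t(x)$ to $Z(x)$. If $z(x)$ increases, add $x$ to $B$.

4. **Play.** Assign the $m$ policies to the agents by a uniformly random permutation and play the episode. Update $n$, and reset $Z(x)=0$ wherever $n(x)$ changed.

**Output.** For $h=H,\dots,1$, set $\underline Q'(x)=0$ if $n(x)=0$, and otherwise
$$\underline Q'(x)=\max\Big\{0,\ \check\mu_x(\underline V')-\lambda\check v_x(\underline V')-\frac{\tau}{\lambda n(x)}\Big\},\tag{3}$$
where $\underline V'(h,s)=\max_a\underline Q'(h,s,a)$. Return $\underline V'$ and its greedy policy $\underline\pi'$.

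---

Each slot takes one backward and one forward pass of dynamic programming. With the trivial fallback, the actions taken after quitting do not matter to the analysis, so every $\pi_t$ can be taken deterministic and Markov.

**Theorem 4.1.** *For all $S,A,H,m,K$ and $\delta\in(0,1)$, `coop-RVI` with the trivial fallback and $\ell=\lceil\log_2(32SAHmK/\delta)\rceil$ ensures, with probability at least $1-\delta$,*

$$R_K=O\Big(\sqrt{\frac{H^3SAK\,\ell^5}{m}}+H^2\ell^2\Big).$$

*Proof sketch.* Each triple is blocked in at most $\ell^2$ episodes. Blocking harms optimism only on the triples that $\pi^\star$ visits, and their occupancies sum to $H$. This gives the term $H^2\ell^2$, with no dependence on $S$ or $A$ outside the logarithm.

This argument needs (1) to be optimistic in the true MDP, which the test (2) guarantees. The holdout data of $x$ affect the episodes only through the few times at which $\beta(x)$ doubles, so the test stays valid. The training data may be badly overfit at some triples, and $\beta$ grows there. However, all the discrete decisions of the run can be written in $\widetilde O(X)$ bits, which forces $\sum_x\beta(x)=\widetilde O(X)$.

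We sum the bonuses along the rehearsals. Dropping limits the rehearsed traffic through $x$ to $\widetilde O(n(x))$, so the sum obeys the single-agent bound.

It remains to bound the dropped mass. Consider the episodes in which $n(x)$ does not change. Real visits to $x$ are few in them, so the same dropping rule in the true MDP would drop only about half as much. The true and rehearsed totals can differ by such a factor only if both are $\widetilde O(X)$. Blocking prevents the remaining episodes from adding more than a constant factor. ∎

The full proof is in Appendices B and C.

## 5 Optimal Learning in $\widetilde O(H)$ Episodes

With the trivial fallback, a blocked triple can cost as much as $H$. A better fallback makes blocking cheaper. We measure its quality by

$$\Delta(\underline V)=\max_{h\in[H]}\ \mathbb E^{\pi^\star}\big[(V^\star-\underline V)(h,s_h)\big],$$

and run `coop-RVI` repeatedly, each time with new data and with the previous output as its fallback.

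**Theorem 5.1.** *For all $m$ and $\varepsilon\in(0,H]$, a team of $m$ agents can find an $\varepsilon$-optimal policy with probability at least $1-\delta$ in $\widetilde O\big(H^3SA/(m\varepsilon^2)+H\big)$ episodes.*

**Theorem 5.2.** *For every $T$, a learner can play $T$ trajectories in $O(H\log^3(2SAHT/\delta))$ batches of predetermined sizes, with feedback only between batches, and have total regret $\widetilde O(\sqrt{H^3SAT})$ with probability at least $1-\delta$.*

*Proof sketch.* The margin in (2) makes a poorly sampled optimal policy look better than optimal. The planned values cannot stay much above the optimum, so the data must cover $\pi^\star$. The pessimistic values (3) are then accurate along $\pi^\star$. As a result, a run of $64H\ell^2$ episodes replaces $\Delta$ by $\Delta/4+O(\eta)$, and logarithmically many runs suffice. ∎

## 6 Conclusions and Future Work

Under fresh randomness, the time needed to learn a stochastic MDP is the single-agent sample complexity divided by $m$, plus the horizon, up to logarithmic factors. We have not optimized these factors. In particular, the additive regret term lies between $H^2/\log(8m)$ and $H^2\ell^2$. Our proofs use stochastic costs and independent trajectories, so they do not address burn-in in the adversarial and non-fresh models.

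## A Lower bounds

*Proof of Theorem 3.1.* It suffices to prove each term separately.

**The number of samples.** Under the stated assumption, Domingues et al. (2021) prove two bounds for a single learner. Its expected regret over $T\ge X$ trajectories is $\Omega(\sqrt{H^3SAT})$ on some MDP. For $\varepsilon\le H/24$, it needs $\Omega(H^3SA/\varepsilon^2)$ trajectories to find an $\varepsilon$-optimal policy with probability $15/16$.

As in Lancewicki et al. (2022), one learner can simulate the team using $mK$ trajectories. This gives the term $H^3SA/(m\varepsilon^2)$, and it gives the term $\sqrt{H^3SAK/m}$ when $mK\ge X$. If $mK<X$, repeat the simulation independently $\lceil X/(mK)\rceil$ times. This uses between $X$ and $2X$ trajectories, so the expected regret per trajectory is $\Omega(H)$. Hence $\mathbb ER_K=\Omega(HK)$.

**The horizon.** Let $D=\lfloor H/2\rfloor$ and draw actions $a_1^*,\dots,a_D^*$ independently and uniformly. The agents start in a good state. At step $h\le D$, any action other than $a_h^*$ leads to an absorbing bad state. After step $D$ the state never changes. The cost is $0$ in the good state after step $D$, and $1$ otherwise.

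Let $L_k\le D+1$ be the last step up to $D+1$ that some agent has reached in the good state during the first $k$ episodes, with $L_0=0$. These episodes depend on the hidden actions only through the first $L_k$ of them, so the others remain uniform. For $L_{k+1}-L_k>j$, some agent must guess $j$ of those correctly. Therefore

$$\mathbb E[L_{k+1}-L_k]\le\sum_{j\ge0}\min\{1,m2^{-j}\}\le\log_2(8m).$$

Let $k_0=H/(4\log_2(8m))$. By Markov's inequality, $\Pr[L_k=D+1]\le1/2$ for $k\le k_0$. In each such episode, every agent has expected regret at least $H/4$. The same holds in the first episode regardless of $k_0$. This gives regret $\Omega(H\min\{K,k_0\})$.

A policy output after $k$ episodes can be viewed as played in episode $k+1$. If $k+1\le k_0$, it passes step $D$ in the good state with probability at most $1/2$. An $H/24$-optimal policy does so with probability at least $11/12$, so success with probability $15/16$ requires $k>k_0-1$. Also $k\ge1$, so $k=\Omega(k_0)$. ∎

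## B The `coop-RVI` algorithm

All our upper bounds follow from this guarantee for a single run.

**Theorem B.1.** *There is a universal constant $c\ge1$ with the following property. Suppose the input is a fallback and $\alpha:=H\ell^2/K\le1/2$. With probability at least $1-\delta/2$, the output is a fallback and*

$$\frac1N\sum_{t=1}^N(V^\star-V^{\pi_t})(s_{\rm init})\le\alpha\Delta(\underline V)+c\eta,\qquad \Delta(\underline V')\le16\alpha\Delta(\underline V)+c\eta .$$

A subscript $t$ denotes the value used in slot $t$, and $n_{N+1},z_{N+1}$ are the final values. Empirical quantities in slot $t$ use $n_t(x)$ outcomes. Let $q_t(x)$ be the probability that $\pi_t$ visits $x$ in the true MDP.

Let $w_t(x)$ be the probability that the particle of slot $t$ *moves* from $x$. It therefore reaches $x$ with probability $\zeta_t(x)+w_t(x)$. Sums weighted by $w_t(x)$ range over the terms with $w_t(x)>0$, and all such terms have $n_t(x)>0$.

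### B.1 The good event

**Stacks.** Give each triple two independent infinite stacks of i.i.d. outcomes, one for training and one for holdout. Generate the trajectories in slot order, each reading the next unread entries from the stacks of its label. This reproduces the law of the interaction.

The *ideal run* never fails: it reads the first $n(x)$ holdout entries whether or not a trajectory has revealed them. It coincides with the actual run unless the latter fails. In the ideal run, the holdout stacks affect the algorithm only through (2) and (3).

**Discrepancy.** Consider $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $v$. Let $\hat\mu$ and $\hat v$ be the mean and variance of their empirical distribution. The *discrepancy* of the sample is the least $\xi\ge0$ such that

$$|\hat\mu-\mu|\le\theta\min\{v,\hat v\}+\frac{\xi}{\theta n}\quad\text{for all }\theta\in(0,1],\qquad \hat v\le3v+\frac\xi n,\qquad v\le3\hat v+\frac\xi n.\tag{4}$$

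Lemma B.9 shows that $\Pr[\xi>16u]\le4e^{-u}$ and $\mathbb Ee^{\xi/32}\le5$.

**Two auxiliary functions.** Call an episode *calm for $x$* if $n(x)$ does not change at its end. Let $\chi_t(x)$ indicate that slot $t$ belongs to such an episode. Where the plan of slot $t$ quits, set $V_t=\underline V$ and $U_t=0$. Where it selects the triple $x$, set

$$V_t(x)=\mu_x(V_t),\qquad U_t(x)=\kappa_t(x)\chi_t(x)+(1-\kappa_t(x))P_xU_t.\tag{5}$$

Since the input is a fallback, $0\le V_t\le V^\star$ and $V_t(s_{\rm init})\le V^{\pi_t}(s_{\rm init})$. The function $U_t\in[0,1]$ is the probability of a calm drop for a particle that moves by the true transitions.

For $x=(h,s,a)$ and a slot $t$ with $n_t(x)>0$, evaluate the three functions

$$R+\overline V_t(h+1,S'),\qquad R+V_t(h+1,S'),\qquad U_t(h+1,S')\tag{6}$$

on the first $n_t(x)$ training outcomes of $x$. Let $\xi(x)$ be the largest discrepancy among these at most $3N$ samples, or $0$ if there are none. Let $T_t(x)$ be the number of training visits to $x$ in slots $1,\dots,t$.

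Define the following events, the first two for the actual run and the last two for the ideal run.

- $E^{\rm lab}$: the algorithm does not fail.
- $E^{\rm vis}$: for all $x$ and $t$, $\ \sum_{u\le t}q_u(x)\le8(T_t(x)+\ell)$.
- $E^{\rm tr}$: $\ \sum_x\xi(x)\le128X\ell^3$.
- $E^{\rm ho}$: every sample whose mean and variance appear as $\check\mu,\check v$ in (2) or (3) has discrepancy at most $\tau$.

**Lemma B.2 (The Good Event).** *The intersection of these four events has probability at least $1-\delta/2$.*

*Proof.* **The event $E^{\rm lab}$.** Fix $x$, and let $T'_t$ count its holdout visits. Given the past, the trajectory of a slot is independent of its label. Since $\frac14\cdot\frac52+\frac34\cdot\frac12=1$, the process $(5/2)^{T_t}(1/2)^{T'_t}$ is a martingale. Failure at $x$ requires $T'_t<T_t$ and $T_t\ge4\ell$. The martingale then exceeds $(5/4)^{4\ell}\ge2^\ell$. By Ville's inequality and a union bound, failure has probability at most $X2^{-\ell}\le\delta/32$.

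**The event $E^{\rm vis}$.** A training visit to $x$ in slot $t$ has conditional probability $q_t(x)/4$. Hence $\exp\big(\frac18\sum_{u\le t}q_u(x)-T_t(x)\big)$ is a supermartingale. The event fails with probability at most $Xe^{-\ell}\le\delta/32$.

**The event $E^{\rm tr}$.** The test (2) passes whenever $\beta(x)\ge n(x)$, so $\beta(x)\le2N$. Also $n(x)\le N$ and $z(x)\le N+1$. Thus each of $n(x),z(x),\beta(x)$ ranges over a fixed set of at most $\ell$ values. The sequence $(\beta_t(x))_{t\le N}$ is nondecreasing, and $(n_t(x),z_t(x))_{t\le N+1}$ is lexicographically nondecreasing.

Call any choice of such sequences, for all $x$, a *profile*. A monotone sequence is determined by the number of times it takes each value. So there are at most $(N+2)^{X(\ell^2+\ell)}\le e^{2X\ell^3}$ profiles.

Fix a profile $\sigma$. It determines $\kappa_t$ and $\chi_t$. It also determines $B_t$, which consists of the triples whose $z$ has increased since the first slot of the episode. Define $\overline V_t$, the plan, $V_t$, $U_t$ and $\xi^\sigma(x)$ by (1), (5) and (6), reading these parameters from $\sigma$ and omitting the test (2).

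By backward induction, the functions (6) at step $h$ depend only on the training stacks of steps after $h$. Given those stacks, the variables $\xi^\sigma(x)$ at step $h$ are independent, and each satisfies $\mathbb Ee^{\xi^\sigma(x)/32}\le15N$. Integrating out steps $1,2,\dots,H$ in turn gives

$$\mathbb E\exp\Big(\frac1{32}\sum_x\xi^\sigma(x)\Big)\le(15N)^X\le e^{X\ell}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}\ge1-\delta/32$ every profile satisfies

$$\sum_x\xi^\sigma(x)\le32(2X\ell^3+X\ell+\ell)\le128X\ell^3 .$$

For the profile that the ideal run produces, $\xi^\sigma=\xi$.

**The event $E^{\rm ho}$.** Fix $x=(h,s,a)$ and one of the at most $(N+1)^\ell$ possible sequences $b$ for $(\beta_t(x))_t$. Modify the ideal run by setting $\beta_t(x)=b_t$ in place of the test at $x$. Keep all the other tests.

In the modified run, the counts $n_t(x)$ and the functions $\overline V_t(h+1,\cdot)$ and $\underline V'(h+1,\cdot)$ are independent of the holdout stack of $x$. Hence each of the at most $N+1$ relevant samples at $x$ has discrepancy above $\tau$ with probability at most $4e^{-2\ell^2}$.

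Whenever the ideal run produces the sequence $b$, the two runs coincide. A union bound over $x$ and $b$ shows that $E^{\rm ho}$ fails with probability at most $4X(N+1)^{\ell+1}e^{-2\ell^2}\le\delta/4$. ∎

Sections B.2–B.4 assume the good event and are deterministic.

### B.2 Optimism and the size of the bonuses

**Lemma B.3.** *For all $t$ and $x=(h,s,a)$ with $n_t(x)>0$,*

$$\overline Q_t(x)\ge\min\Big\{M_h,\ \mu_x(\overline V_t)+\frac{\tau}{\lambda n_t(x)}\Big\}\qquad\text{and}\qquad\beta_t(x)\le8(\xi(x)+\tau).$$

*Proof.* We omit the arguments. Applying (4) to the holdout sample with $\theta=\lambda$ gives $\mu\le\check\mu+\lambda\check v+\tau/(\lambda n)$. Together with (2), this proves the first claim.

Applying (4) first to the holdout sample and then to the training sample gives

$$\check\mu+\lambda\check v+\frac{2\tau}{\lambda n}\ \le\ \mu+4\lambda v+\frac{4\tau}{\lambda n}\ \le\ \hat\mu+13\lambda\hat v+\frac{2\xi+4\tau}{\lambda n}.$$

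So $\beta(x)$ is doubled only while it is smaller than $2\xi(x)+4\tau$. ∎

**Lemma B.4.** *Every triple is blocked in at most $\ell^2$ episodes, and*

$$\Lambda:=\sum_{t,x}w_t(x)\,\frac{\xi(x)+\tau}{n_t(x)}=O(X\ell^5).$$

*Proof.* The pair $(n(x),z(x))$ takes at most $\ell^2$ values and strictly increases whenever $x$ becomes blocked. This proves the first claim.

Fix $x$ and consider the slots in which this pair equals $(n,z)$. At the start of each of them, $z\le1+Z(x)<2z$, and each adds at most $1$ to $Z(x)$. So the $\zeta_t(x)$ in these slots sum to at most $z+1\le2z$.

If $\kappa_t(x)=1$, then $w_t(x)=0$. Otherwise $w_t(x)\le\zeta_t(x)/\kappa_t(x)=36n\zeta_t(x)/z$. Therefore $\sum_tw_t(x)/n_t(x)\le72\ell^2$. The second claim now follows from $E^{\rm tr}$. ∎

### B.3 Bounding the dropped mass

**Lemma B.5.** $\ \sum_{t,x}\zeta_t(x)=O(X\ell^5)$.

*Proof.* Let $Y(x,n)$ be the sum of $\zeta_t(x)\chi_t(x)$ over the slots with $n_t(x)=n$, and let $Y=\sum_{x,n}Y(x,n)$.

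**Step 1: reduction to calm episodes.** All the episodes played with $n(x)=n$ are calm for $x$, except possibly the last. Such a last episode starts with $z(x)=z\le1+Y(x,n)$. Once $1+Z(x)$ reaches $2z$, the triple is blocked and no plan selects it. So the episode ends with $Z(x)\le2z\le2+2Y(x,n)$. Summing over $x$ and $n$,

$$\sum_{t,x}\zeta_t(x)\le2Y+2X\ell.\tag{7}$$

**Step 2: calm drops in the true MDP.** By (5),

$$U_t(s_{\rm init})\le\sum_xq_t(x)\kappa_t(x)\chi_t(x).$$

Fix $x$ and consider the calm episodes with $n(x)=n$.

If $n>0$, then $x$ has fewer than $2n$ training visits when they end. By $E^{\rm vis}$ and $n\ge4\ell$, the $q_t(x)$ in these episodes sum to at most $8(2n+\ell)\le18n$. Throughout them, $\kappa_t(x)\le(1+Y(x,n))/(36n)$. They therefore contribute at most $(1+Y(x,n))/2$.

If $n=0$, there are fewer than $4\ell$ training visits, and the contribution is at most $40\ell$. Altogether,

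$$\sum_tU_t(s_{\rm init})\le\frac Y2+41X\ell.\tag{8}$$

**Step 3: comparison with the rehearsals.** Let $Y_t=\sum_x\zeta_t(x)\chi_t(x)$, so that $Y=\sum_tY_t$. This is the value at $s_{\rm init}$ of the recursion for $U_t$ with $\hat P$ in place of $P$. Subtracting the two recursions and unrolling gives

$$Y_t-U_t(s_{\rm init})=\sum_xw_t(x)(\hat P_x-P_x)U_t.\tag{9}$$

Let $\mathcal D_t=\sum_xw_t(x)|(\hat P_x-P_x)U_t|$ and $\mathcal D=\sum_t\mathcal D_t$.

The sum $\sum_xw_t(x)\hat P_x(U_t^2)$ is the expected total of $U_t^2$ over the states that the particle enters. The function $U_t$ vanishes where the plan quits and at step $H+1$. Using this, and then Jensen's inequality in (5),

$$\sum_xw_t(x)\hat P_x(U_t^2)\le\sum_x\big(\zeta_t(x)+w_t(x)\big)U_t(x)^2\le Y_t+\sum_xw_t(x)(P_xU_t)^2 .$$

Since $(P_xU_t)^2-(\hat P_xU_t)^2\le2|(\hat P_x-P_x)U_t|$, the empirical variances satisfy

$$\sum_xw_t(x)\big[\hat P_x(U_t^2)-(\hat P_xU_t)^2\big]\le Y_t+2\mathcal D_t .$$

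Now (4) with $\theta=1/8$ gives $\mathcal D\le(Y+2\mathcal D)/8+8\Lambda$, so $\mathcal D\le Y/6+11\Lambda$. By (8) and (9),

$$Y\le\frac Y2+41X\ell+\frac Y6+11\Lambda .$$

Thus $Y\le123X\ell+33\Lambda$. Lemma B.4 and (7) finish the proof. ∎

### B.4 Proof of Theorem B.1

We bound the planned values from above and from below, and then analyze the output.

**Lemma B.6.** *If $\eta\le1/100$, then $\sum_t(\overline V_t-V_t)(s_{\rm init})=O(\eta N)$.*

*Proof.* Let $D_t=\overline V_t-V_t$. For $n_t(x)>0$, define

$$b_t(x)=13\lambda\hat v_x(\overline V_t)+\frac{\beta_t(x)}{\lambda n_t(x)},\qquad e_t(x)=|\hat\mu_x(V_t)-\mu_x(V_t)| .$$

Let $\mathcal B=\sum_{t,x}w_t(x)b_t(x)$ and $\mathcal E=\sum_{t,x}w_t(x)e_t(x)$.

Where the plan quits, $D_t=0$. Where it selects $x$, we have $D_t(x)\le1$. If $n_t(x)>0$, we also have $D_t(x)\le b_t(x)+e_t(x)+\hat P_xD_t$. Average these two bounds with weights $\kappa_t(x)$ and $1-\kappa_t(x)$, and unroll:

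$$\sum_tD_t(s_{\rm init})\le\sum_{t,x}\zeta_t(x)+\mathcal B+\mathcal E .$$

At a selected triple, $\overline V_t(x)-\hat\mu_x(\overline V_t)\le b_t(x)$ and $V_t(x)-\hat\mu_x(V_t)\le e_t(x)$. Applying Lemma B.10 to each rehearsal therefore gives

$$\sum_{t,x}w_t(x)\hat v_x(\overline V_t)\le2N+2\mathcal B,\qquad\sum_{t,x}w_t(x)\hat v_x(V_t)\le2N+2\mathcal E .$$

By Lemma B.3, and by (4) with $\theta=\lambda$,

$$\mathcal B\le13\lambda(2N+2\mathcal B)+\frac{8\Lambda}\lambda,\qquad\mathcal E\le\lambda(2N+2\mathcal E)+\frac\Lambda\lambda .$$

Since $\lambda\le1/100$, we get $\mathcal B+\mathcal E=O(\lambda N+\Lambda/\lambda)$. Finally, $\lambda=\eta$ and $X\ell^5=\eta^2N$, so Lemmas B.4 and B.5 give the claim. ∎

For the next two lemmas, let $\gamma(x)=\min\{1,\tau/(\lambda n_{N+1}(x))\}$, which is $1$ if $n_{N+1}(x)=0$. Writing $x_j$ for the triple visited at step $j$, define

$$g(h,s)=\mathbb E^{\pi^\star}\Big[1-\prod_{j=h}^H(1-\gamma(x_j))\ \Big|\ s_h=s\Big].$$

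This measures how poorly the final data cover $\pi^\star$. For $x=(h,s,\pi^\star(h,s))$ and every $h$, the definition gives

$$g(x)=\gamma(x)+(1-\gamma(x))P_xg,\qquad \mathbb E^{\pi^\star}g(h,s_h)\le g(s_{\rm init}).\tag{10}$$

**Lemma B.7 (The Price of Blocking).**

$$\frac1N\sum_t(V^\star-\overline V_t)(s_{\rm init})+\frac14g(s_{\rm init})\le\alpha\Delta(\underline V).$$

*Proof.* Let $W=V^\star+g/2$ and $G_t=(W-\overline V_t)_+$. Note that $W(h,\cdot)\le M_h$. Fix $x=(h,s,\pi^\star(h,s))$.

If $x\in B_t$, then $G_t(x)\le(W-\underline V)(x)$, because $\overline V_t\ge\underline V$ and $W\ge\underline V$.

If $x\notin B_t$, then $\overline V_t(x)\ge\overline Q_t(x)$. When $\overline Q_t(x)=M_h$, this gives $G_t(x)=0$. Otherwise, Lemma B.3 and $n_t\le n_{N+1}$ give $\overline Q_t(x)\ge\mu_x(\overline V_t)+\gamma(x)$, while (10) gives $W(x)\le\mu_x(W)+\gamma(x)/2$. In both cases $G_t(x)\le P_xG_t$.

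Unrolling along $\pi^\star$,

$$G_t(s_{\rm init})\le\mathbb E^{\pi^\star}\sum_{h=1}^H\mathbb I\{x_h\in B_t\}\,(W-\underline V)(x_h).$$

By Lemma B.4, each triple lies in $B_t$ for at most $m\ell^2$ slots. Summing over $t$ and using (10),

$$\frac1N\sum_t(W-\overline V_t)(s_{\rm init})\le\frac{m\ell^2H}{N}\Big(\Delta(\underline V)+\frac12g(s_{\rm init})\Big).$$

The factor in front equals $\alpha\le1/2$. Rearranging proves the claim. ∎

**Lemma B.8.** *The output is a fallback, and $\Delta(\underline V')\le4g(s_{\rm init})+44\lambda$.*

*Proof.* By $E^{\rm ho}$ and (4), we have $0\le\underline Q'(x)\le\mu_x(\underline V')$. Backward induction gives $0\le\underline V'\le V^{\underline\pi'}$.

Fix $x=(h,s,\pi^\star(h,s))$ and write $v_x=v_x(\underline V')$. If $\gamma(x)<1$, then (4) also gives

$$\underline V'(x)\ge\underline Q'(x)\ge\mu_x(\underline V')-4\lambda v_x-3\gamma(x).\tag{11}$$

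Let $F=V^\star-\underline V'$. By (11), $F(x)\le P_xF+4\lambda v_x+3\gamma(x)$ when $\gamma(x)<1$. Averaging with the bound $F(x)\le1$ gives, in all cases,

$$F(x)\le4\gamma(x)+(1-\gamma(x))(4\lambda v_x+P_xF).$$

Start $\pi^\star$ at any $(h,s)$ in the true MDP, and stop it at each triple $x$ with probability $\gamma(x)$. Let $w(x)$ be the probability that it moves from $x$, and let $\Sigma=\sum_xw(x)v_x$. Unrolling gives $F(h,s)\le4g(h,s)+4\lambda\Sigma$.

Since $\sum_xw(x)\gamma(x)\le1$, Lemma B.10 and (11) give $\Sigma\le4+2(4\lambda\Sigma+3)$. Hence $\Sigma\le11$. Taking expectations under $\pi^\star$ and using (10) finishes the proof. ∎

*Proof of Theorem B.1.* Assume the good event, which has probability at least $1-\delta/2$ by Lemma B.2. The output is a fallback by Lemma B.8. If $\eta>1/100$, both bounds are trivial for $c\ge100$. Otherwise $\lambda=\eta$, and Lemmas B.6 and B.7 give

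$$\frac1N\sum_t(V^\star-V_t)(s_{\rm init})+\frac14g(s_{\rm init})\le\alpha\Delta(\underline V)+O(\eta).$$

Both terms on the left are nonnegative. The first bound follows from $V_t(s_{\rm init})\le V^{\pi_t}(s_{\rm init})$, and the second from Lemma B.8. ∎

### B.5 Auxiliary lemmas

**Lemma B.9.** *The discrepancy of an i.i.d. sample $Y_1,\dots,Y_n\in[0,1]$ satisfies $\Pr[\xi>16u]\le4e^{-u}$ for all $u>0$. Consequently $\mathbb Ee^{\xi/32}\le5$.*

*Proof.* Put $y=u/n$ and $d=|\hat\mu-\mu|\le1$. The variables $W_i=(Y_i-\mu)^2$ lie in $[0,1]$ and have mean $v$. By convexity, $\mathbb Ee^{W_i}\le e^{2v}$ and $\mathbb Ee^{-W_i}\le e^{-v/2}$. Their average is $\hat v+d^2$. By Bernstein's inequality and two Chernoff bounds, with probability at least $1-4e^{-u}$,

$$d\le\sqrt{2vy}+y,\qquad v/2-y\le\hat v+d^2\le2v+y .$$

On this event $\hat v\le2v+y$. Also $d^2\le d\le v/8+5y$, so $v\le2\hat v+v/4+12y$, and hence $v\le3\hat v+16y$.

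With $v_0=\min\{v,\hat v\}$, we thus have $v\le3v_0+16y$. For every $\theta\in(0,1]$,

$$d\le\sqrt{6v_0y}+7y\le\theta v_0+9y/\theta .$$

So (4) holds with $\xi=16u$. Finally, $\mathbb Ee^{\xi/32}\le1+\int_1^\infty4r^{-2}\,dr=5$. ∎

**Lemma B.10 (Total Variance).** *Consider a process that, at each step, either stops or selects a triple $x$ at its current state and moves by a fresh outcome from a distribution $p'_x$, with rewards in $[0,\frac1{2H}]$. Let $w(x)$ be the probability that it moves from $x$, and define $P',\mu',v'$ from $p'$. If $0\le f(h,\cdot)\le M_h$ for all $h$, then*

$$\sum_xw(x)v'_x(f)\ \le\ 2+2\sum_xw(x)\big(f(x)-\mu'_x(f)\big)_+\ \le\ 4+2\sum_xw(x)\big(\mu'_x(f)-f(x)\big)_+ .$$

*Proof.* For an outcome of $x$, write $f'=f(h+1,S')$. Then $R+f'\le1$, so $(R+f')^2-f'^2\le2R\le1/H$. Also $f(x)^2-\mu'_x(f)^2\le2(f(x)-\mu'_x(f))_+$. Hence

$$v'_x(f)\le\frac1H+\big[P'_x(f^2)-f(x)^2\big]+2\big(f(x)-\mu'_x(f)\big)_+ .$$

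Multiply by $w(x)$ and sum. We have $\sum_xw(x)\le H$, and the bracketed terms telescope along the trajectory to at most $1$. This proves the first inequality.

The second follows because $\sum_xw(x)(f(x)-\mu'_x(f))\le\sum_xw(x)(f(x)-P'_xf)\le1$, again by telescoping. ∎

## C Proofs of the main theorems

### C.1 Proof of Theorem 4.1

If $K<2H\ell^2$, then $R_K\le HK\le2H^2\ell^2$. Otherwise Theorem B.1 applies with $\Delta(\underline V)\le1/2$.

Let $d_t=(V^\star-V^{\pi_t})(s_{\rm init})\in[0,1]$. The permutations that assign slots to agents are independent of the sequence $(\pi_t)$. Given that sequence, each agent receives an independent uniform slot in every episode.

Any variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. So with probability at least $1-me^{-\ell}\ge1-\delta/2$, every agent's sum of $d_t$ is at most $\frac2m\sum_td_t+\ell$. Therefore

$$R_K\le2H\big(H\ell^2+2cK\eta+\ell\big)=O\Big(H^2\ell^2+\sqrt{H^3SAK\ell^5/m}\Big).\qquad∎$$

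### C.2 Proof of Theorem 5.1

Use only $m'=\min\{m,\lceil SAH^2/\varepsilon^2\rceil\}$ agents. Perform $r=\lceil\log_4(2H/\varepsilon)\rceil$ runs with confidence parameter $\delta/r$, starting from the trivial fallback. In each run take

$$K=64H\ell^2+\Big\lceil\frac{36c^2H^3SA\,\ell^5}{m'\varepsilon^2}\Big\rceil,\qquad \ell=\Big\lceil c'\log\frac{2SAH^2}{\varepsilon\delta}\Big\rceil .$$

For a large enough universal constant $c'$, this $\ell$ meets the requirement of Section 4. These choices give $\alpha\le1/64$ and $\eta\le\varepsilon/(6cH)$.

Apply Theorem B.1 to each run, conditionally on the earlier ones. With probability at least $1-\delta$, every run returns a fallback and replaces $\Delta$ by at most $\Delta/4+c\eta$. The final fallback then satisfies

$$\Delta\le\tfrac12\,4^{-r}+\tfrac43c\eta\le\frac{\varepsilon}{2H}.$$

Taking $h=1$ in the definition of $\Delta$ shows that its policy is $\varepsilon$-optimal. The number of episodes is $rK=O\big(\ell^6(H+H^3SA/(m\varepsilon^2))\big)$. ∎

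### C.3 Proof of Theorem 5.2

Let $\ell=\lceil c'\log(2SAHT/\delta)\rceil$ for a large enough universal constant $c'$, and let $K=64H\ell^2$. Run $j=0,1,\dots$ consists of $K$ batches of $4^j$ trajectories each. It has confidence parameter $\delta/T$ and takes the previous output as its fallback, with the trivial fallback for $j=0$. Stop after $T$ trajectories. This uses $O(K\ell)=O(H\ell^3)$ batches.

If $T\le K$, the regret is at most $HT\le H\sqrt{KT}=8\ell\sqrt{H^3T}$.

Otherwise, every run that starts has $N_j=4^jK\le4T$ slots. Completing the last run can only increase the regret, so we may assume that it is completed. With probability at least $1-\delta$, the conclusions of Theorem B.1 hold in all runs.

Let $\eta_j=\sqrt{X\ell^5/N_j}$, and let $\Delta_j$ be the quality of the input to run $j$. Then $\eta_0\ge1$, $\eta_{j+1}=\eta_j/2$ and $\Delta_{j+1}\le\Delta_j/4+c\eta_j$. By induction, $\Delta_j\le4c\eta_j$. The regret of run $j$ is therefore at most

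$$2HN_j\big(\Delta_j/64+c\eta_j\big)=O\Big(\sqrt{H^3SA\,\ell^5N_j}\Big).$$

These bounds grow geometrically, so they sum to $O(\sqrt{H^3SA\,\ell^5T})$. ∎
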